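# The Price of Uniform Coverage for Sequential Interval Estimation in Bernoulli Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential confidence interval of width $2h$ for a binomial proportion $\theta$ may be required to have coverage $1-\alpha$ on average over a prior, or at every $\theta$. We ask how many more samples, averaged over the prior, the second guarantee needs. We answer up to a bounded term, as $\alpha\to0$ with $h$ fixed. For a class of priors containing every Beta density, the difference between the two optima is the prior mean of the Fisher information $1/(\theta(1-\theta))$, truncated at $\log\log(1/\alpha)/|\log(1-2h)|$. For the uniform prior it equals $2\log\log\log(1/\alpha)+O(1)$, whatever the width. One explicit rule, which does not use the prior, has the required coverage at every $\theta$ and is optimum to within a bounded number of samples for each prior density of finite entropy. It also minimizes, to first order, the worst-case regret against the best rule for each individual $\theta$. Finally, for symmetric Beta priors, tuning the Bayes rule until its coverage holds at every $\theta$ wastes a number of samples at least of order $\log\log(1/\alpha)$.

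## I. Introduction

A confidence interval for a binomial proportion $\theta$ can come with two kinds of guarantee. Its coverage may reach the nominal level $1-\alpha$ on average over a prior, or it may do so at every $\theta$. The second guarantee is the one wanted when, for example, a response rate or a failure probability is reported to someone who does not share the prior. For fixed sample sizes, the cost of exact coverage is studied in [2].

When observations are expensive, one fixes the width $2h$ and lets the data determine the sample size. Most of this literature, following [3], lets the width tend to zero. Rules with guaranteed coverage are constructed in [4], [5], and [6] gives lower bounds on the average sample size that are attained asymptotically as $h\to0$. For fixed width and $\alpha\to0$, the leading term of the sample size, of order $\log(1/\alpha)$, is known from [7] and, in a much more general setting, from [8].

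Yaacoub, Moustakides and Mei [1] minimize the prior mean of the sample size exactly, under the average guarantee. In their Remark 1 they formulate the same problem under the uniform guarantee and leave it open. In their numerical work they obtain uniform coverage by tuning the parameter of their Bayes rule. This suggests a question which, to our knowledge, has not been considered: *how far apart are the two optima?* First-order results cannot tell, because the leading terms turn out to be equal.

The objective of this work is to determine both optima up to a bounded number of samples, for fixed $h$ and $\alpha\to0$. Under mild conditions on the prior, met by every Beta density, their difference is

$$
\mathsf E\left[\min\left\{\frac1{\theta(1-\theta)},\ \frac{\log\log(1/\alpha)}{|\log(1-2h)|}\right\}\right]+O(1).
$$

For the uniform prior this is $2\log\log\log(1/\alpha)+O(1)$. The divergence comes from proportions near $0$ and $1$, so it is invisible when $\theta$ is confined to a compact subset of $(0,1)$, as in [8].

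Several ingredients have earlier sources. The interval whose ends are equally far from the data in Kullback–Leibler divergence underlies the first-order theory [7], [8]. Stopping boundaries defined by a divergence go back to Schwarz [9]. Second-order optimality on average over the parameter was established for one-sided tests by Pollak [10], and lower bounds that hold outside a small set of parameters are in the spirit of Rissanen [11]. What is new is a correction to the threshold near the ends of $[0,1]$, and the proof that it is both necessary and sufficient.

Section II introduces the rules and gives upper and lower bounds. Section III derives the price of uniform coverage and the worst-case regret. Section IV treats the tuned Bayes rule, and Section V concludes. The longer proofs are in the Appendix.

## II. Proposed Framework

Let $X_1,X_2,\ldots$ be i.i.d. Bernoulli($\theta$), with $S_t=X_1+\cdots+X_t$ and $\bar X_t=S_t/t$. Fix $h\in(0,\frac12)$. A *scheme* consists of a stopping time $T$, almost surely finite for every $\theta$, and a mid-point $\hat\theta_T$. Randomization is allowed. We write $\mathsf P_\theta,\mathsf E_\theta$ for given $\theta$, and $\mathsf P,\mathsf E$ when $\theta$ is also averaged over a prior density $\pi$. With $\beta(\theta)=\mathsf P_\theta(|\hat\theta_T-\theta|>h)$, the two guarantees are

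$$
\int_0^1\beta(\theta)\pi(\theta)\,d\theta\le\alpha, \tag{1}
$$

$$
\sup_{0\le\theta\le1}\beta(\theta)\le\alpha. \tag{2}
$$

Let $N_0(\alpha)$ and $N_1(\alpha)$ be the infima of $\mathsf E[T]$ subject to (1) and (2), respectively. Throughout,

$$
L=\log\frac1\alpha,\qquad A=|\log(1-2h)|,\qquad v(x)=x(1-x).
$$

We use two conditions on the prior. Every Beta density satisfies both.

- **(P1)** The entropy is finite: $\int_0^1\pi\log\pi<\infty$.
- **(P2)** $\pi\ge\kappa_0v^p$ for some $\kappa_0>0$ and $p\ge0$, and $\pi$ is bounded near $2h$ and near $1-2h$.

By Jensen's inequality, under (P1) every integrable $g\ge1$ satisfies

$$
\mathsf E[\log g(\theta)]\le\int_0^1\pi\log\pi+\log\int_0^1 g. \tag{3}
$$

The choice $g=v^{-1/2}$ shows that $\mathsf E[\log(1/v(\theta))]<\infty$.

**Conventions.** The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $f\asymp g$ means $\kappa g\le f\le Cg$. All statements are for sufficiently small $\alpha$. The constants, the $O(\cdot)$ terms and the meaning of "sufficiently small" depend only on $h$ and, where a prior is involved, on $\pi$. They never depend on $\theta$ or on the scheme.

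### A. The Balanced Interval

The divergence $I(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ satisfies the standard inequalities

$$
2(x-y)^2\le I(x,y)\le (x-y)^2/v(y). \tag{4}
$$

For a string $\omega$ of $t$ outcomes with mean $x$ we have

$$
\mathsf P_y(\omega)=\mathsf P_x(\omega)\,e^{-tI(x,y)}. \tag{5}
$$

For $0<x<1$, define the *balanced interval* $[\ell(x),r(x)]$ and the rate $D(x)$ by

$$
r(x)=\ell(x)+2h,\qquad I(x,\ell(x))=I(x,r(x))=D(x). \tag{6}
$$

At $x=0$ and $x=1$ we take the intervals $[0,2h]$ and $[1-2h,1]$, with $D(0)=D(1)=A$.

**Lemma 1.** *Equation (6) has a unique solution. The functions $\ell$ and $D$ are continuous on $[0,1]$, with $\ell(1-x)=1-r(x)$ and $D(1-x)=D(x)>0$. Furthermore:*

*i) On $(0,1)$ we have $\ell'\asymp v^{-2}e^{-A/v}$. On $(0,\frac12]$ we have $\ell(x)\asymp e^{-A/x}$.*

*ii) On $(0,1)$ we have $D'(x)=\log\frac x{1-x}+O(1)$ and $|D-A|\le Cv\log(1/v)$. For $x\in[0,1]$ and $\theta\in(0,1)$,*

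$$
|D(x)-D(\theta)-D'(\theta)(x-\theta)|\le C(x-\theta)^2/v(\theta).
$$

*iii) If $y\in[0,1]$ lies at distance $d>0$ from $[\ell(x),r(x)]$, then $I(x,y)\ge D(x)+\kappa d$. If $x\le\frac12$ and $0<y<\ell(x)$, then also $I(x,y)\ge D(x)+\kappa x\log(\ell(x)/y)$.*

*Proof:* See the Appendix. ∎

### B. Two Stopping Rules

For $j=0,1$ define

$$
m(x)=\min\left\{\frac A{v(x)},\ \log L\right\},\qquad 
n_j(x)=\frac{L-\frac12\log L+j\,m(x)}{D(x)}. \tag{7}
$$

Note that $m\ge4A$ and that $m$ is Lipschitz with constant $(\log L)^2/A$. Given an offset $b$, the proposed schemes are

$$
T_j=\inf\{t\ge1:\ t\ge n_j(\bar X_t)+b\},\qquad \hat\theta_{T_j}=\ell(\bar X_{T_j})+h. \tag{8}
$$

They differ only in the term $m$. The next lemma allows us to replace the terminal sample mean by $\theta$.

**Lemma 2.** *Fix $\epsilon>0$. If a stopping time satisfies $T\ge\epsilon L$ and $\mathsf E_\theta[T]\le L/\epsilon$, then*

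$$
\big|\mathsf E_\theta[TD(\bar X_T)]-D(\theta)\mathsf E_\theta[T]\big|,\qquad 
\sqrt L\,\mathsf E_\theta|\bar X_T-\theta|,\qquad 
\mathsf E_\theta|m(\bar X_T)-m(\theta)|
$$

*are bounded by a constant depending only on $h$ and $\epsilon$.*

*Proof:* All three quantities vanish for $\theta\in\{0,1\}$. Otherwise, Wald's identities give $\mathsf E_\theta[T(\bar X_T-\theta)]=0$ and

$$
\mathsf E_\theta[T(\bar X_T-\theta)^2]\le\frac{\mathsf E_\theta[(S_T-T\theta)^2]}{\epsilon L}=\frac{v(\theta)\mathsf E_\theta[T]}{\epsilon L}\le\frac{v(\theta)}{\epsilon^2}.
$$

The first bound now follows from Lemma 1 ii), and the second from the Cauchy–Schwarz inequality. The third follows from the second and the Lipschitz property of $m$. ∎

**Theorem 1.** *i) There is a constant $b=b(h)$ for which the scheme $T_1$ satisfies (2).*

*ii) Under (P1) and (P2), there is a constant $b=b(h,\pi)$ for which the scheme $T_0$ satisfies (1).*

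*In both cases $\mathsf E_\theta[T_j]\le n_j(\theta)+C$ for all $\theta\in[0,1]$.*

*Proof:* See the Appendix. ∎

**Remark 1.** The following informal picture explains $m$. A parameter value is at risk mainly from the terminal outcomes whose intervals miss it by $O(1/L)$. In the interior there are boundedly many such values of $(T,S_T)$. For small $x$, however, $r(x)$ exceeds $2h$ by only about $e^{-A/x}$. Roughly $e^{m(x)}$ outcomes then threaten the same value just above $2h$, and under (2) they must share one error allowance. This costs $m(\theta)/D(\theta)$ samples, which is about $1/\theta$ for small $\theta$ above $A/\log L$. Integrating $1/\theta$ down to that point gives $\log\log L$.

The numerator of $n_1$ thus moves between two familiar values. In the interior it is $L-\frac12\log L+O(1)$, as for a fixed sample size. Near the ends it is $L+\frac12\log L$, as for the mixture rules of [10].

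### C. Lower Bounds

We next show that no other choice of interval or stopping time avoids this cost. For a random variable $U\in[0,1]$, take $V$ independent of $U$ and uniform on $[-3/L,3/L]$. Define a measure of mass at most $2$ on $[0,1]$ by

$$
\lambda_U(dy)=\Pr(\ell(U)+V\in dy)+\Pr(r(U)+V\in dy).
$$

Also let $W(x)=\{u\in[0,1]:|\ell(u)-\ell(x)|\le1/L\}$, which is an interval containing $x$.

**Lemma 3.** *The length of $W(x)$ is at least $\kappa e^{m(x)}/(L\,m(x)^2)$. Moreover, fix $\epsilon>0$ and $p\ge0$. For all $x\in[0,1]$, all $t\ge\epsilon L$, all $U$ and all intervals $J$ of length $2h$,*

$$
\int_{[0,1]\setminus J}e^{-tI(x,y)}\lambda_U(dy)\ge\tfrac1{12}\Pr(U\in W(x))\,e^{-tD(x)-Ct/L}, \tag{9}
$$

$$
\int_{[0,1]\setminus J}e^{-tI(x,y)}v(y)^p\,dy\ge\frac\kappa L\,e^{-tD(x)-Ct/L}, \tag{10}
$$

*where the constant $\kappa$ in (10) also depends on $\epsilon$ and $p$.*

*Proof:* See the Appendix. ∎

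**Theorem 2.** *i) Let $j=1$ and consider any scheme satisfying (2), or let $j=0$ and consider any scheme satisfying (1) for a prior with (P2). Then there is a function $g\ge2$, depending on the scheme, such that $\int_0^1g\le C$ and*

$$
\mathsf E_\theta[T]\ge n_j(\theta)-C\log g(\theta),\qquad 0<\theta<1. \tag{11}
$$

*ii) Every scheme satisfying (2) has, for all $\theta\in[0,1]$,*

$$
\mathsf E_\theta[T]\ge n_1(\theta)-\frac{\max\{m(\theta)-\frac12\log L,\ 2\log m(\theta)\}}{D(\theta)}-C. \tag{12}
$$

*Proof:* See the Appendix. ∎

**Remark 2.** By Theorem 1, (11) and Markov's inequality, a scheme satisfying (2) can save $s$ or more expected samples over $T_1$ only on a set of $\theta$ of Lebesgue measure at most $Ce^{-\kappa s}$.

## III. Properties of the Optimum Sample Size

We can now state the main result. Put $K=\mathsf E[1/D(\theta)]$.

**Theorem 3.** *Under (P1),*

$$
N_1(\alpha)=K\left(L-\tfrac12\log L\right)+\mathsf E\left[\min\left\{\frac1{v(\theta)},\frac{\log L}A\right\}\right]+O(1), \tag{13}
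$$

*and $\mathsf E[T_1]\le N_1(\alpha)+O(1)$. Under (P1) and (P2),*

$$
N_0(\alpha)=K\left(L-\tfrac12\log L\right)+O(1). \tag{14}
$$

*In particular, under both conditions, $N_1(\alpha)-N_0(\alpha)$ stays bounded as $\alpha\to0$ if and only if the Fisher information $1/v(\theta)$ has finite prior mean.*

*Proof:* Theorem 1 gives $N_j(\alpha)\le\mathsf E[T_j]\le\mathsf E[n_j(\theta)]+C$. Averaging (11) and applying (3) gives $N_j(\alpha)\ge\mathsf E[n_j(\theta)]-C$. This proves (14) and the claim about $T_1$.

Since $m\le A/v$, Lemma 1 ii) yields $|m/D-m/A|\le C\log(1/v)$. The right side has finite prior mean, and (13) follows. The last claim is a consequence of monotone convergence. ∎

### A. Beta Priors

**Corollary 1.** *Let $\pi=v^{a-1}/\mathrm B(a,a)$ be the symmetric Beta density. Up to an additive $O(1)$,*

$$
N_1(\alpha)-N_0(\alpha)=
\begin{cases}
0, & a>1,\\[4pt]
2\log\log\log(1/\alpha), & a=1,\\[4pt]
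\dfrac{2}{a(1-a)\mathrm B(a,a)}\left(\dfrac{\log\log(1/\alpha)}{|\log(1-2h)|}\right)^{1-a}, & 0<a<1.
\end{cases}
$$

*Proof:* Put $M=(\log L)/A$. On $(0,\frac12]$ we have $1/v(\theta)=1/\theta+O(1)$ and $(1-\theta)^{a-1}=1+O(\theta)$. By symmetry, the expectation in (13) equals

$$
\frac2{\mathrm B(a,a)}\left(\frac{M^{1-a}}a+\int_{1/M}^{1/2}\theta^{a-2}d\theta\right)+O(1).
$$

Evaluating the integral gives the three cases. ∎

The uniform prior, which is the one used in the computations of [1], is therefore the critical case. For the Jeffreys prior the price grows like $\sqrt{\log\log(1/\alpha)}$.

### B. Performance at Individual Proportions

The ideal formulation in [1] asks for one scheme that minimizes $\mathsf E_\theta[T]$ at every $\theta$, and is set aside there as infeasible. We can measure how closely this ideal can be approached. Let $N(\alpha|\theta)$ be the infimum of $\mathsf E_\theta[T]$ over the schemes satisfying (2).

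**Theorem 4.** *On each compact subset of $(0,1)$, the regret $\mathsf E_\theta[T_1]-N(\alpha|\theta)$ stays bounded as $\alpha\to0$. On the whole parameter space,*

$$
\inf\ \sup_{0\le\theta\le1}\big\{\mathsf E_\theta[T]-N(\alpha|\theta)\big\}=\frac{\log L}{2A}+O(\log\log L),
$$

*where the infimum is over the schemes satisfying (2). The worst-case regret of $T_1$ has the same expansion.*

*Proof:* See the Appendix. ∎

## IV. Comparisons

We compare $T_1$ with the two Bayesian procedures evaluated in [1]. Let $\mathscr C_t$ be the smallest posterior probability, at time $t$, of the complement of an interval of length $2h$. The conditional method of [12] stops at $T_{\rm C}(c)=\inf\{t:\mathscr C_t\le c\}$. The Bayes rule $T_{\rm B}(c)$ of [1] minimizes $c\,\mathsf E[T]+\mathsf P(|\hat\theta_T-\theta|>h)$. It stops whenever $\mathscr C_t\le c$, so $T_{\rm B}(c)\le T_{\rm C}(c)$.

For the symmetric Beta prior, the proof of Theorem 2 in [1], which relies on [13], shows that

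$$
\mathscr C_t\le2e^{-2h^2(t+2a+1)}. \tag{15}
$$

To obtain (2) from either rule, one lowers $c$ until the worst-case coverage reaches $1-\alpha$. This cannot come within a bounded number of samples of the optimum.

**Theorem 5.** *Let the prior be a symmetric Beta density, and let $T$ be $T_{\rm B}(c)$ or $T_{\rm C}(c)$ for any $c>0$. If $T$, together with some mid-point estimator, satisfies (2), then*

$$
\mathsf E[T]\ge K\left(L+\tfrac12\log L\right)-C\log\log L=N_1(\alpha)+(K-o(1))\log\log\frac1\alpha .
$$

*Proof:* See the Appendix. ∎

Lowering $c$ applies at every $\theta$ a correction that is needed only near $0$ and $1$. For the uniform prior, this raises the price of uniform coverage from a triple logarithm to at least a double logarithm.

## V. Conclusions

For fixed width, small $\alpha$ and priors satisfying (P1) and (P2), we determined the minimum average sample size under both coverage guarantees up to a bounded term. The difference is a truncated mean of the Fisher information. The explicit rule $T_1$ solves the uniform-coverage problem of [1] to the same accuracy.

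We have not evaluated the bounded terms or the offset $b$. They depend on $h$, and at customary confidence levels they may well exceed the triple logarithm. For given $h$, $\alpha$ and $b$, the coverage of $T_1$ can be computed with the recursions of [1, Sec. III-A].

## Appendix

*Proof of Lemma 1:* For $0<u<1-2h$, the equation $I(x,u)=I(x,u+2h)$ is equivalent to

$$
\frac1x=F(u):=1+\frac{\log(1+2h/u)}{\psi(u)},\qquad \psi(u)=\log\frac{1-u}{1-u-2h}.
$$

Here $F'<0$, and $F$ maps $(0,1-2h)$ onto $(1,\infty)$. Hence $\ell(x)=F^{-1}(1/x)$ is unique, smooth and increasing, with the stated limits at $0$ and $1$. Strict convexity of $I(x,\cdot)$ gives $\ell(x)<x<r(x)$ and $D(x)>0$. The symmetries follow from $I(1-x,1-y)=I(x,y)$, so we may assume $x\le\frac12$. Then $\ell(x)\le\frac12-h$.

The function $\psi$ is smooth at $0$, with $\psi(0)=A$. Therefore, on $(0,\frac12-h]$,

$$
F(u)=A^{-1}\log(1/u)+O(1),\qquad -F'(u)\asymp u^{-1},\qquad F''(u)=O(u^{-2}).
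$$

The identity $F(\ell(x))=1/x$ and its first two derivatives now give

$$
\ell\asymp e^{-A/x},\qquad \ell'\asymp\ell/x^2,\qquad \ell''=O(\ell/x^4). \tag{16}
$$

This proves i), and shows that $\ell'$ and $\ell''$ are bounded.

For ii), write $D(x)=x\log x+(1-x)\log(1-x)+G(x)$, where

$$
G(x)=-x\log r(x)-(1-x)\log(1-r(x)).
$$

Since $2h\le r\le\frac12+h$, both $G'$ and $G''$ are bounded, and $G(0)=A$. This gives the continuity of $D$ and the first two estimates. It also gives $|D''(x)|\le C/v(x)=C\,\partial_x^2I(x,\theta)$, which holds on all of $(0,1)$ by symmetry. The integral form of the Taylor remainder is thus at most $CI(x,\theta)$ in absolute value, and (4) applies.

For iii), if $y>r(x)$, convexity gives

$$
I(x,y)\ge D(x)\frac{y-x}{r(x)-x}\ge D(x)+D(x)\,(y-r(x)).
$$

The case $y<\ell(x)$ is the same. Finally, $\ell(x)/x$ is continuous and less than $1$ on $(0,\frac12]$, and tends to $0$ with $x$. Hence $x-\ell(x)\ge\kappa x$. For $y\le\ell(x)$ we get $-\partial_yI(x,y)=(x-y)/v(y)\ge\kappa x/y$, and integration yields the last claim. ∎

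*Proof of Theorem 1:* We allow any $|b|\le\sqrt L$. Until $b$ is chosen, the constants do not depend on it. Since $n_j\asymp L$, we have $\kappa L\le T_j\le CL$. Call $(t,k)$ *terminal* if some string of outcomes gives $T_j=t$ and $S_t=k$, and write $x=k/t$. The scheme is symmetric in successes and failures, so it suffices to study terminal points with $x\le\frac12$.

*Step 1: sample size.* By Lemma 1 ii) and the Lipschitz bound on $m$, the function $n_j$ is absolutely continuous, with

$$
-CL\le n_j'(s)\le CL\log(1/s)\quad\text{for almost all } s\in(0,\tfrac34]. \tag{17}
$$

Let $x'$ be the sample mean one step before stopping, so that $t-1<n_j(x')+b$. If the last trial is a success, then $0\le x-x'\le C/L$, and the lower bound in (17) gives $n_j(x')-n_j(x)\le C$. If it is a failure, then $x'-x=x/(t-1)$, and the upper bound gives $n_j(x')-n_j(x)\le Cx\log(1/x)\le C$. Hence every terminal point satisfies

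$$
0\le t-n_j(x)-b\le C. \tag{18}
$$

Multiplying by $D(x)$, taking expectations and using Lemma 2, we obtain

$$
\mathsf E_\theta[T_j]\le n_j(\theta)+b\,\frac{\mathsf E_\theta[D(\bar X_{T_j})]}{D(\theta)}+C. \tag{19}
$$

For constant $b$ this is the asserted bound.

*Step 2: a bound on the error.* Now let $b\ge0$. Split $[0,\frac12]$ into $\lceil L\rceil$ equal cells. For each $t\le CL$, a cell $\Delta$ contains boundedly many ratios $k/t$. By (18), the possible values of $t$ lie in an interval whose length is the oscillation of $n_j$ on $\Delta$ plus a constant. By (17), the number of terminal points with $x\in\Delta$ is therefore at most

$$
CL\int_\Delta\log(1/s)\,ds. \tag{20}
$$

Take such a point and any $s\in\Delta$ with $s>0$. Stirling's formula gives

$$
\binom tkx^k(1-x)^{t-k}\le C(1+k)^{-1/2}\le C(Ls)^{-1/2}.
$$

By (18), $e^{-tD(x)}\le\alpha\sqrt L\,e^{-jm(x)-\kappa b}$. Also $|m(x)-m(s)|\le C$ and $|\ell(x)-\ell(s)|\le C/L$. Using (5), we find

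$$
\mathsf P_\theta(T_j=t,S_t=k)\le C\alpha e^{-\kappa b}s^{-1/2}e^{-jm(s)}\,e^{-t[I(x,\theta)-D(x)]}. \tag{21}
$$

Let $\beta_+(\theta)$ be the $\mathsf P_\theta$-probability of stopping with $x\le\frac12$ and $\theta>r(x)$. Define $\beta_-(\theta)$ likewise with $\theta<\ell(x)$. By symmetry,

$$
\beta(\theta)\le(\beta_++\beta_-)(\theta)+(\beta_++\beta_-)(1-\theta).
$$

By Lemma 1 iii), the last factor in (21) is at most $Ce^{-\kappa L|\theta-r(s)|}$ in the first case and at most $Ce^{-\kappa L|\theta-\ell(s)|}$ in the second. Put $\phi(u)=Le^{-\kappa L|u|}$, so that $\phi\le L$ and $\int\phi\le C$. Combining (20) and (21), and using $s^{-1/2}\log(1/s)\le Cs^{-2/3}$, we get

$$
\beta_+(\theta)\le C\alpha e^{-\kappa b}\int_0^{1/2}s^{-2/3}e^{-jm(s)}\phi(\theta-r(s))\,ds. \tag{22}
$$

The same bound holds for $\beta_-$ with $\ell$ in place of $r$.

*Step 3: the case $j=1$.* By Lemma 1 i),

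$$
s^{-2/3}e^{-m(s)}\le C\ell'(s)+s^{-2/3}/L .
$$

Since $r'=\ell'$, the first term contributes at most $C\int\phi$ to the integral in (22), by a change of variable. The second contributes at most $\int_0^{1/2}s^{-2/3}ds$. The same holds for $\beta_-$. Thus $\beta(\theta)\le C\alpha e^{-\kappa b}$ for all $\theta$, and a large constant $b$ gives (2).

*Step 4: the case $j=0$.* The function $\tilde\pi(\theta)=\pi(\theta)+\pi(1-\theta)$ is integrable and is bounded near $2h=r(0)$. Hence there is $\eta\in(0,\frac12)$ such that, for $s\le\eta$,

$$
\int_0^1\tilde\pi(\theta)\phi(\theta-r(s))\,d\theta\le C+CLe^{-\kappa L}\le C.
$$

On $[\eta,\frac12]$ we have $s^{-2/3}\le Cr'(s)$, so this part of the integral in (22) is bounded uniformly in $\theta$. It follows that $\int\tilde\pi\beta_+\le C\alpha e^{-\kappa b}$.

Next, $\beta_-(\theta)$ vanishes unless $\theta=\ell(z)$ with $0<z<\frac12$, and then only terminal points with $x>z$ contribute. Lemma 1 iii) and (16) give

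$$
I(x,\theta)-D(x)\ge\kappa x\int_z^xu^{-2}du\ge\kappa(x-z).
$$

Using this in (21), we obtain

$$
\beta_-(\theta)\le C\alpha e^{-\kappa b}\int_0^{1/2}s^{-2/3}\phi(s-z)\,ds\le \frac{C\alpha e^{-\kappa b}}z\le C\alpha e^{-\kappa b}\log\frac1{v(\theta)}.
$$

For the second inequality, split the integral at $z/2$ and note that $\phi(s-z)\le C/z$ for $s\le z/2$. The third follows from $\theta\le Ce^{-A/z}$. By (3), we conclude that $\int\pi\beta\le C\alpha e^{-\kappa b}$, and a large constant $b$ gives (1). ∎

*Proof of Lemma 3:* By symmetry, replacing $U$ by $1-U$ if necessary, assume $x\le\frac12$. Put $\delta=1/L$ and $x_0=A/\log L$.

We first bound the length $|W(x)|$. If $x\le x_0/2$, then $m(x)=\log L$. Since $\ell(x_0/2)\le C/L^2$, the interval $W(x)$ contains $[0,x_0/2]$, which suffices.

If $x>x_0/2$, then $x\,m(x)\ge A/2$. The function $s^{-2}e^{-A/s}$ is positive, continuous and increasing near $0$. So Lemma 1 i) gives $\ell'(s)\le Cx^{-2}e^{-A/v(x)}$ for all $s\le x$. Therefore

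$$
|W(x)|\ge\min\{x,\ \kappa\delta x^2e^{A/v(x)}\}\ge\kappa x^2\delta e^{m(x)}\ge\kappa\,\delta e^{m(x)}/m(x)^2,
$$

where we used $\delta e^{m}\le1$ and $m\le A/v$.

Now write $\ell=\ell(x)$ and $r=r(x)$, and consider

$$
Y_-=[\ell+\delta/2,\ \ell+\delta],\qquad Y_+=(r+\delta,\ r+2\delta].
$$

Every point of $Y_-$ is more than $2h$ away from every point of $Y_+$. So $J$ is disjoint from one of these sets, and it suffices to bound the integrals over each of them. On $Y_-$ we have $I(x,y)\le D(x)$ by convexity. The set $Y_+$ stays away from $0$ and $1$, so on it $I(x,y)\le D(x)+C\delta$.

Given any value of $U$ in $W(x)$, each of the events $\ell(U)+V\in Y_-$ and $r(U)+V\in Y_+$ has probability at least $\frac1{12}$. This proves (9).

For (10), the bound over $Y_+$ is immediate. Since $I(0,h)<A$, we can choose $\eta\in(0,\frac12)$ such that $\ell(\eta)<h/2$ and $I(x,h)\le D(x)-\kappa$ for $x\le\eta$. If $x\ge\eta$, then $v\ge\kappa$ on $Y_-$, and we are done.

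Suppose $0<x<\eta$ and $y\in Y_-$, so that $\ell<y<h$. The function $I(x,y)$ is convex in $\log y$. Moreover, $\log(y/\ell)\ge(y-\ell)/y\ge\delta/(2y)$, and $\delta/(2y)\le1$. Hence

$$
D(x)-I(x,y)\ge\kappa\,\frac{\log(y/\ell)}{\log(y/\ell)+\log(h/y)}\ge\kappa\,\frac{\delta/(2y)}{1+\log(1/y)}.
$$

The final bound also holds for $x=0$, because $I(0,y)\le I(0,h)$. As $t\delta\ge\epsilon$,

$$
e^{t[D(x)-I(x,y)]}\,v(y)^p\ge\exp\left\{\frac{\kappa\epsilon}{2y(1+\log(1/y))}\right\}v(y)^p .
$$

The right side is bounded away from zero on $(0,h]$. Integration over $Y_-$ gives (10). ∎

*Proof of Theorem 2:*

*Step 1: early stopping is negligible.* Let $\gamma=(1-2h)/5$ and $\epsilon=1/(2|\log\gamma|)$. Under either hypothesis, there are points $y_1\in[\gamma,2\gamma]$ and $y_2\in[1-2\gamma,1-\gamma]$ with $\beta(y_i)\le C\alpha$. Since $y_2-y_1>2h$, the reported interval always misses one of them. A string of length $t$ is at most $\gamma^{-t}$ times as likely under $\theta$ as under $y_i$. Thus, for every $\theta$,

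$$
\mathsf P_\theta(T<\epsilon L)\le\gamma^{-\epsilon L}\big(\beta(y_1)+\beta(y_2)\big)\le C\sqrt\alpha .
$$

Replacing $T$ by $\max\{T,\lceil\epsilon L\rceil\}$, while keeping the reported interval, adds only $O(1)$ to $\mathsf E_\theta[T]$. So we may assume $T\ge\epsilon L$.

Both claims are trivial at any $\theta$ with $\mathsf E_\theta[T]>n_1(\theta)$; for (12) this uses $m\ge4A$. At all other $\theta$ we have $\mathsf E_\theta[T]\le CL$, and Lemma 2 applies. Since $m\ge4A$, that lemma also bounds $\mathsf E_\theta|\log m(\bar X_T)-\log m(\theta)|$.

*Step 2: a change of measure.* Let $J=[\hat\theta_T-h,\hat\theta_T+h]$. For a finite measure $\lambda$ on $[0,1]$, put

$$
Z=\int_{[0,1]\setminus J}e^{-TI(\bar X_T,y)}\lambda(dy).
$$

Let $\omega$ range over the strings at which the scheme stops, and let $x(\omega)$ be the mean of $\omega$. By (5),

$$
\sum_\omega\mathsf P_{x(\omega)}(\omega)\,Z(\omega)=\int\beta\,d\lambda .
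$$

For a randomized scheme, the left side is also averaged over the auxiliary randomness. Now $\mathsf P_\theta(\omega)\le\mathsf P_{x(\omega)}(\omega)$. By (4), (5) and $T\ge\epsilon L$, we also have $\int_0^1\mathsf P_\theta(\omega)d\theta\le CL^{-1/2}\mathsf P_{x(\omega)}(\omega)$. Consequently,

$$
\mathsf E_\theta[Z]\le\int\beta\,d\lambda,\qquad \int_0^1\mathsf E_\theta[Z]\,d\theta\le\frac C{\sqrt L}\int\beta\,d\lambda. \tag{23}
$$

*Step 3: claim i).* For $j=0$ take $\lambda(dy)=v(y)^pdy$. For $j=1$ take $\lambda=\lambda_U$ with $U$ uniform on $[0,1]$. In both cases $\int\beta\,d\lambda\le C\alpha$. By (23), the function

$$
g(\theta)=\frac{\sqrt L}\alpha\,\mathsf E_\theta[Z]+v(\theta)^{-1/2}
$$

satisfies $g\ge2$ and $\int g\le C$. Lemma 3 gives

$$
-\log Z\le TD(\bar X_T)+\log L-j\big[m(\bar X_T)-2\log m(\bar X_T)\big]+CT/L+C .
$$

Jensen's inequality gives $\mathsf E_\theta[-\log Z]\ge L+\frac12\log L-\log g(\theta)$. Combining these bounds with Lemma 2 yields

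$$
D(\theta)\mathsf E_\theta[T]\ge L-\tfrac12\log L+j\,m(\theta)-2j\log m(\theta)-\log g(\theta)-C .
$$

Since $m\le A/v\le Ag^2$ and $g\ge2$, inequality (11) follows.

*Step 4: claim ii).* Take $\lambda=\lambda_U$, where $U$ has density proportional to $e^{-\sqrt L|u-\theta|}$ on $[0,1]$. The interval $W(x)$ has a subinterval that contains $x$ and has length $\min\{|W(x)|,L^{-1/2}\}$. Hence

$$
\Pr(U\in W(x))\ge\kappa\,e^{-\sqrt L|x-\theta|}\min\left\{1,\ \frac{e^{m(x)}}{\sqrt L\,m(x)^2}\right\}.
$$

By (23) we have $\mathsf E_\theta[Z]\le2\alpha$, so $\mathsf E_\theta[-\log Z]\ge L-\log2$. Together with (9) and Lemma 2, this gives

$$
D(\theta)\mathsf E_\theta[T]\ge L-\max\left\{0,\ \tfrac12\log L-m(\theta)+2\log m(\theta)\right\}-C,
$$

which is a rearrangement of (12). ∎

*Proof of Theorem 4:* Theorem 1 and (12) give

$$
\mathsf E_\theta[T_1]-N(\alpha|\theta)\le\frac{\max\{m(\theta)-\frac12\log L,\ 2\log m(\theta)\}}{D(\theta)}+C .
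$$

On a compact subset of $(0,1)$ the function $m$ is bounded, which proves the first claim.

In general, the second entry of the maximum is at most $2\log\log L$. The first is at most $\frac12\log L$, and is positive only when $v(\theta)<2A/\log L$. For such $\theta$, Lemma 1 ii) gives

$$
\frac{\log L}{2D(\theta)}=\frac{\log L}{2A}+O(\log\log L). \tag{24}
$$

This proves the upper bound.

For the lower bound, let $x_0=A/\log L$ and $\Theta=[x_0/3,x_0/2]$. On $\Theta$ we have $m=\log L$. The function $g$ in (11) must be at most $C\log L$ somewhere in $\Theta$. So every scheme satisfying (2) has

$$
\mathsf E_\theta[T]\ge n_1(\theta)-C\log\log L\quad\text{for some }\theta\in\Theta. \tag{25}
$$

Now fix any $\theta\in\Theta$. Let $\sigma$ be the first time at which the likelihood ratio of $\theta$ to $2h$ reaches $2/\alpha$. Since $\theta<2h$, this ratio is a supermartingale under every $y>2h$, so $\mathsf P_y(\sigma<\infty)\le\alpha/2$ for such $y$. Run the scheme $T_1$ designed for level $\alpha/2$, but stop and report $[0,2h]$ if $\sigma$ occurs first. The combined scheme satisfies (2).

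The log-likelihood ratio has increments at most $A$. Their mean under $\theta$ is

$$
I(\theta,2h)\ge D(\theta)-C\ell(\theta)\ge D(\theta)-C/L^2 .
$$

Wald's identity therefore gives

$$
N(\alpha|\theta)\le\mathsf E_\theta[\sigma]\le\frac{L}{D(\theta)}+C=n_1(\theta)-\frac{\log L}{2D(\theta)}+C .
$$

Combining this with (24) and (25) completes the proof. ∎

*Proof of Theorem 5:* Keep $x_0$ and $\Theta$ from the previous proof. Let $\tau$ be the stopping time $T_1$ with the negative offset $b=-C_1\log\log L$, where the constant $C_1$ will be chosen below. By (19),

$$
\mathsf E_\theta[\tau]\le n_1(\theta)-\kappa C_1\log\log L+C. \tag{26}
$$

Let $\mathcal E$ be the event $\bar X_\tau\in[x_0/4,x_0]$. Since $\kappa L\le\tau\le CL$, Hoeffding's inequality and a union bound give $\mathsf P_\theta(\mathcal E^c)\le1/L$ for $\theta\in\Theta$.

We bound $\mathscr C_\tau$ on $\mathcal E$ by using the balanced interval at $x=\bar X_\tau$. The prior is bounded near $2h$ and satisfies $\pi(y)\le C/y$ on $(0,\frac12]$. So Lemma 1 iii) gives

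$$
\int_{r(x)}^1e^{-\tau I(x,y)}\pi(y)\,dy\le\frac CLe^{-\tau D(x)},\qquad 
\int_0^{\ell(x)}e^{-\tau I(x,y)}\pi(y)\,dy\le\frac C{Lx}e^{-\tau D(x)} .
$$

For $|y-x|\le x/\sqrt L$ we have $\tau I(x,y)\le C$ by (4), and $\pi(y)\ge\kappa x^a$. Hence

$$
\int_0^1e^{-\tau I(x,y)}\pi(y)\,dy\ge\kappa x^{a+1}/\sqrt L .
$$

Finally, $m(x)=\log L$ on $\mathcal E$, so $e^{-\tau D(x)}\le\alpha L^{-1/2}(\log L)^{C_1\max D}$. Altogether, on $\mathcal E$,

$$
\mathscr C_\tau\le c_*:=\frac\alpha L(\log L)^{a+3+C_1\max D}.
$$

Suppose that $c\ge c_*$. Then $T\le T_{\rm C}(c)\le\tau$ on $\mathcal E$, while (15) gives $T\le CL$ always. Hence $\mathsf E_\theta[T]\le\mathsf E_\theta[\tau]+C$ throughout $\Theta$. For a large enough constant $C_1$, this and (26) contradict (25). Therefore $c<c_*$.

Let $\bar\beta$ be the prior-averaged error of $T$ when it is used with the Bayes mid-point. For $T_{\rm C}(c)$ we have $\bar\beta\le c$. For $T_{\rm B}(c)$, optimality gives

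$$
cN_0(\bar\beta)+\bar\beta\le c\,\mathsf E[T]+\bar\beta\le cN_0(c)+c .
$$

In particular $\bar\beta\le Cc\log(1/c)$, which tends to zero, so (14) applies at both levels $c$ and $\bar\beta$. If $\bar\beta\ge c$, it yields $\bar\beta/c\le K\log(\bar\beta/c)+C$. Thus $\bar\beta\le Cc\le Cc_*$ for both rules, and

$$
\mathsf E[T]\ge N_0(Cc_*)\ge K\left(L+\tfrac12\log L\right)-C\log\log L .
$$

The equality in the theorem follows from (14) and Corollary 1. ∎
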